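\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bi}{\mathcal{B}^{\infty}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{The Polyak-\L{}ojasiewicz inequality is genuinely more general than strong convexity for smooth functions on Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On $\R^n$, a $C^2$ Polyak-\L{}ojasiewicz (P\L{}) function with a bounded set of minimizers has exactly one minimizer. We determine what becomes of this rigidity in an infinite-dimensional Hilbert space. It survives for weakly lower semicontinuous functions whose gradient is Lipschitz on bounded sets. Without semicontinuity it fails, however smooth the function is: there is a P\L{} function which differs from $\|x\|^2$ by a function with bounded support and bounded derivatives of all orders, and whose minimizers form a sphere. We characterize the sets of minimizers that occur in this way: they are exactly the bounded smooth retracts of infinite codimension. The same method shows that a nondegenerate saddle can be erased, leaving a gradient bounded away from zero, if and only if its index and coindex are both infinite.
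\end{abstract}

\section{Introduction}

Throughout the paper, $H$ is a real, separable, infinite-dimensional Hilbert space. A differentiable function $f:H\to\R$ which is bounded from below is called P\L{} if, for some $C>0$,
$$\|\nabla f\|^2\geq C\,(f-\inf f).$$
Polyak \cite{Pol} introduced this condition in Hilbert space, and showed that it makes gradient descent converge linearly when $\nabla f$ is Lipschitz. The rate does not involve the dimension, which is one reason why the condition is so widely used as a substitute for strong convexity \cite{KNS}.

In finite dimension, smoothness makes the condition very rigid. Criscitiello, Rebjock and Boumal \cite{CRB} and, independently, Ben Nejma \cite{BN} proved that a $C^2$ P\L{} function on $\R^n$ whose set of minimizers is bounded has a unique minimizer, around which it is strongly convex. Boumal, Criscitiello and Rebjock \cite{BCR} then showed that such a function, if $C^\infty$, is a positive definite quadratic in suitable global coordinates, and they described the unbounded sets of minimizers as well. Sontag \cite{Son} extended their results to weaker gradient inequalities. Uniqueness comes from two facts: the minimizers form a manifold without boundary, and this manifold is contractible. A compact manifold with both properties is a point.

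Bounded subsets of $H$ need not be compact, and the unit sphere of $H$ is contractible. It is therefore natural to ask whether the rigidity belongs to the P\L{} inequality or only to $\R^n$. The known forms of infinite-dimensional flexibility do not answer this question. Azagra and Cepedello Boiso \cite{AC04} approximate any continuous function on $H$ by smooth functions without critical points, but P\L{} requires a \emph{lower bound} on the gradient, and here there are real obstructions: by Ekeland's principle, the gradient of a bounded differentiable function always takes arbitrarily small values. Lipschitz retractions onto the sphere exist \cite{Now,BS}, and yet we will see that the unit sphere of $H$ is not the set of minimizers of any $C^2$ P\L{} function with Lipschitz gradient. Finally, constructions below the $C^2$ threshold say nothing about the question, since $\dist(\cdot,[0,1])^2$ is already a $C^{1,1}$ counterexample on the real line.

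\section{Main result}

We say that a map between Hilbert spaces is of class $\Bi$ if it is $C^\infty$ and if the map and each of its derivatives are bounded on bounded sets. In finite dimension this just means $C^\infty$. A $\Bi$ diffeomorphism is required to have a $\Bi$ inverse.

A set $K\subseteq H$ is a \emph{smooth retract} if there is a $\Bi$ map $r:H\to H$ with $r(H)=K$ and $r|_K=\mathrm{id}$. It is then a contractible submanifold without boundary \cite{Car}. For $k\in K$, the operator $Dr(k)$ is a projection onto the tangent space, and the codimension of $K$ is $\dim\Ker Dr(k)$.

\begin{theorem}\label{main}
For a nonempty bounded set $K\subseteq H$, the following are equivalent.
\begin{enumerate}
\item[(i)] $K=\argmin(f)$ for a P\L{} function $f$ of class $\Bi$.
\item[(ii)] $K=\argmin(f)$ for a P\L{} function $f$ of class $\Bi$ such that $f(x)=\|x\|^2$ outside a ball.
\item[(iii)] $K$ is a smooth retract of infinite codimension.
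\end{enumerate}
These conditions hold when $K$ is the unit sphere of a closed subspace of infinite dimension and infinite codimension.
\end{theorem}

\begin{remark}
A function as in (ii) is coercive, and each of its derivatives of order at least two is bounded on the whole of $H$. Hence the usual hypotheses of optimization, such as a Lipschitz gradient or a Lipschitz Hessian, do not restore uniqueness.
\end{remark}

\begin{remark}
If $K$ is not a point, then $f$ is not a convex function in disguise: there is no $C^1$ diffeomorphism $\Phi$ of $H$, bounded on bounded sets, for which $f\circ\Phi^{-1}$ is convex. Indeed, $\Phi(K)$ would be a closed convex submanifold without boundary, hence an affine subspace, and it is bounded. Moreover, by \cite{BN,CRB}, the restriction of $f$ to a finite-dimensional subspace containing two minimizers is never P\L{}.
\end{remark}

What does restore uniqueness is the standing assumption of the direct method in the calculus of variations.

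\begin{theorem}\label{rigid}
Let $f\in C^2(H)$ be a P\L{} function whose gradient is Lipschitz on bounded sets, and suppose that $\argmin(f)$ is bounded. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ has a unique minimizer, and is strongly convex in a neighborhood of it.
\item[(b)] $\argmin(f)$ is weakly closed.
\item[(c)] At some minimizer, the Hessian of $f$ has a finite-dimensional kernel.
\end{enumerate}
In particular, (a) holds whenever $f$ is weakly lower semicontinuous.
\end{theorem}

On $\R^n$, a smooth function that equals $\|x\|^2$ far away and has a sphere as a nondegenerate manifold of minimizers must have some other critical point. Theorem \ref{main} says that in $H$ this critical point can be absent, even in the approximate sense. Its proof also tells exactly which nondegenerate critical points can be removed.

\begin{theorem}\label{saddle}
Let $q(x)=\frac12\langle Ax,x\rangle$, where $A$ is a bounded invertible self-adjoint operator on $H$. There exists a function $\beta$ of class $\Bi$, with bounded support, such that
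$$\inf_H\|\nabla(q+\beta)\|>0$$
if and only if the positive and negative spectral subspaces of $A$ are both infinite-dimensional.
\end{theorem}

\begin{remark}
The ``only if'' part is the classical saddle point theorem. The new part shows that, without finite dimensionality or compactness, saddle geometry does not even produce Palais--Smale sequences, however regular the perturbation.
\end{remark}

\begin{remark}\label{network}
The function
$$\mathcal L(a,b)=(\langle a,b\rangle-1)^2+\tfrac12(\|a\|^2+\|b\|^2)$$
is the loss of a two-layer linear network with weight decay and one data point. Its minimizers form a sphere, so at finite width no $C^2$ function with the same minimizers is P\L{}. At infinite width, that is for $a,b\in H$, it becomes globally P\L{} after a $\Bi$ modification in an arbitrarily small ball around the origin, which leaves the minimizers unchanged. This is checked in Section \ref{sec:saddle}.
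\end{remark}

Several ingredients are classical. The local study of the minimizers follows Rebjock and Boumal \cite{RB} and Ben Nejma \cite{BN}; see also Feehan \cite{Fee} for analytic functions on Banach spaces. Lemma \ref{Lu} is inspired by Mazur's telescope argument \cite{Maz61}, which we implement with a map of H\'enon type. Lemma \ref{Lsphere} is the theorem of Nowak \cite{Now}, whose $C^\infty$ version is in \cite{AC01}, with bounds on the higher derivatives added. The main new tool is Lemma \ref{Lswitch}, which rests on an infinite repetition in the spirit of \cite{Maz59}. Related failures of finite-dimensional rigidity were found by Abbondandolo and Majer for Morse complexes \cite{AM} and by Abbondandolo for symplectic non-squeezing \cite{Abb}. We do not use these two results.

\section{Outline of Proof of Theorem \ref{main}}

We call a function $g$ \emph{regular on a set} $A$ if $\|\nabla g\|$ has a positive lower bound on each bounded subset of $A$. Given a bounded set $K$, we call $g$ \emph{regular away from} $K$ if it is regular on $\{\dist(\cdot,K)\geq\eta\}$ for every $\eta>0$. We call $g$ \emph{quadratic along} $K$ if
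$$c\dist(\cdot,K)^2\leq g\leq C\dist(\cdot,K)^2\quad\text{on }\{\dist(\cdot,K)<\eta\}$$
for some $c,C,\eta>0$.

Suppose that $g\in\Bi$ is quadratic along $K$. Then $g$ and $Dg$ vanish on $K$, so for $k\in K$ both $2g(k+\nu)$ and $Dg(k+\nu)\nu$ equal $D^2g(k)[\nu,\nu]+O(\|\nu\|^3)$, uniformly in $k$. Hence, if $x=k+\nu$ and $\|\nu\|$ is small and at most a fixed multiple of $\dist(x,K)$,
\begin{equation}\label{euler}
Dg(x)\nu=\big(2+O(\|\nu\|)\big)\,g(x).
\end{equation}
In particular, $\|\nabla g\|^2\geq c'g$ on $\{\dist(\cdot,K)<\eta'\}$ for some $c',\eta'>0$.

We write $Z=\ell^2$. The theorem follows from five lemmas. The first one gives the necessary condition.

\begin{lemma}\label{Lnec}
If $f\in\Bi$ is P\L{} and $\argmin(f)$ is bounded, then $\argmin(f)$ is a smooth retract of infinite codimension.
\end{lemma}

The second one produces, with additional variables, a function that has the right critical set but is only roughly standard at infinity.

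\begin{lemma}\label{Lu}
Let $K\subseteq H$ be a bounded smooth retract. There are $\alpha>0$ and a function $u$ of class $\Bi$ on $H\oplus H$, quadratic along $K\times\{0\}$ and regular away from it, such that $u(w)-\alpha\log(1+\|w\|^2)$ is bounded.
\end{lemma}

The third one says that, with infinitely many more variables, one can pass from a function to another at bounded distance without creating approximate critical points.

\begin{lemma}\label{Lswitch}
Let $u,v$ be $\Bi$ functions on a Hilbert space $W$ such that $u-v$ is bounded, and let $a\in\R$. Assume that for every $t>a$ the set $\{u\neq v,\ v\leq t\}$ is bounded, and $\|\nabla u\|$ and $\|\nabla v\|$ have a positive lower bound on $\{a\leq v\leq t\}$. Put
$$\Omega=\{(w,z)\in W\oplus Z:\ v(w)\leq a,\ \|z\|\leq1\}.$$
Then there are $\Lambda>0$ and a function $G$ of class $\Bi$ on $W\oplus Z$ such that:
\begin{enumerate}
\item $G(w,z)=u(w)+\Lambda\|z\|^2$ in a neighborhood of $\Omega$;
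\item $G(w,z)=v(w)+\Lambda\|z\|^2$ outside a bounded set;
\item $G$ is regular on the complement of $\Omega$.
\end{enumerate}
\end{lemma}

The last two remove the additional variables and provide the example.

\begin{lemma}\label{Labs}
Let $K\subseteq H$ be a bounded smooth retract of infinite codimension. There is a $\Bi$ diffeomorphism $\Psi:H\oplus Z\to H$ which agrees with an affine isomorphism outside a bounded set and satisfies $\Psi(k,0)=k$ for all $k\in K$.
\end{lemma}

\begin{lemma}\label{Lsphere}
There is a $\Bi$ map $F:H\to H$ such that $\inf\|F\|>0$, $F(x)=x$ for $\|x\|\geq1$, and $\|F(x)\|\leq1$ for $\|x\|\leq1$. In particular, $F/\|F\|$ is a $\Bi$ retraction onto the unit sphere.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}, assuming the lemmas]
Clearly (ii) implies (i), and (i) implies (iii) by Lemma \ref{Lnec}.

Assume (iii). Take $u$ and $\alpha$ from Lemma \ref{Lu}, and let $v(w)=\alpha\log(1+\|w\|^2)$. Choose $a>0$ such that $v<a$ at all points within distance $1$ of $K\times\{0\}$. The sublevel sets of $v$ are bounded, so Lemma \ref{Lswitch} applies. It gives a function $G$ on $H\oplus H\oplus Z$ which is quadratic along $K'=K\times\{0\}\times\{0\}$ and regular away from $K'$.

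Since $H\oplus Z$ is isometric to $Z$, Lemma \ref{Labs} gives $\Psi:H\oplus H\oplus Z\to H$ with $\Psi(K')=K$. Put $q=\|\Psi\|^2$. From the form of $G$ and $\Psi$ at infinity, there are $R,c,\eps>0$ such that the ball of radius $R-1$ contains $K'$ and, for $\|p\|\geq R$,
$$DG(p)p\geq c,\qquad Dq(p)p\geq c,\qquad \eps G(p)\leq q(p).$$
Let $\beta$ be a smooth nondecreasing function of $\|p\|$, equal to $0$ for $\|p\|\leq R$ and to $1$ for $\|p\|\geq2R$, and set $g=(1-\beta)\eps G+\beta q$. Then $Dg(p)p\geq c\min(\eps,1)$ for $\|p\|\geq R$, so $g$ is still regular away from $K'$.

The map $\Psi$ is bi-Lipschitz. Hence $f=g\circ\Psi^{-1}$ is of class $\Bi$, quadratic along $K$, regular away from $K$, and equal to $\|x\|^2$ outside a ball. Being bounded from below, it has a minimizing sequence along which $\nabla f\to0$, by Ekeland's principle \cite{Eke}. The distance from this sequence to $K$ must tend to zero. Thus $\inf f=0$, and $\argmin(f)=K$ because $f$ has no other critical point. The P\L{} inequality holds near $K$ by \eqref{euler}, and it holds outside a ball. In the remaining region $f$ is bounded and $\|\nabla f\|$ is bounded from below. This proves (ii).

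Finally, let $H_0$ be a closed subspace of infinite dimension and codimension. Composing the orthogonal projection onto $H_0$ with the retraction given by Lemma \ref{Lsphere} in $H_0$ shows that the unit sphere of $H_0$ satisfies (iii).
\end{proof}

\section{Proof of the lemmas}

The class $\Bi$ is stable under sums, products and compositions. If the trajectories of a $\Bi$ vector field issued from any bounded set stay in a bounded set up to time $t$, then its time-$t$ map is $\Bi$, by Gronwall's inequality applied to the variational equations. We use the inverse and implicit function theorems in their quantitative form: the radii of the neighborhoods and the bounds on the derivatives of the solution depend only on bounds for the derivatives of the map and for the inverse of its differential.

For $0<a<b$, we denote by $\theta_{a,b}(x)$ a smooth function of $\|x\|$ which equals $1$ for $\|x\|\leq a$, vanishes for $\|x\|\geq b$, and has a negative radial derivative in between.

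\subsection{A few basic facts about P\L{} functions on \texorpdfstring{$H$}{H}}\label{sec:basic}

In this subsection $f\in C^2(H)$ is P\L{} and $\nabla f$ is Lipschitz on bounded sets. We normalize $f$ so that $\inf f=0$ and $\|\nabla f\|^2\geq f$, and we write $K=\argmin(f)$.

Let $\varphi_t$ be the flow of $-\nabla f$. Along a nonconstant trajectory, $\frac{d}{dt}f\leq-f$ and $\frac{d}{dt}2\sqrt f\leq-\|\nabla f\|$. Trajectories therefore have finite length, exist for all $t\geq0$, and converge to a point $\varphi_\infty(x)\in K$, with
\begin{equation}\label{flow}
\|\varphi_t(x)-\varphi_\infty(x)\|\leq2e^{-t/2}\sqrt{f(x)},\qquad \|x-\varphi_\infty(x)\|\leq2\|\nabla f(x)\|.
\end{equation}
Each $\varphi_t$ is Lipschitz on bounded sets. By \eqref{flow}, the retraction $\varphi_\infty:H\to K$ is uniformly continuous on bounded sets. In particular $K$ is nonempty and contractible.

For $k\in K$, let $T_k=\Ker\nabla^2f(k)$ and $N_k=T_k^\perp$, and let $\Pi_k$ be the orthogonal projection onto $N_k$.

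\begin{prop}\label{chart}
The map $k\mapsto\Pi_k$ is norm continuous on $K$. For each $k\in K$ there are $\rho>0$ and a $C^1$ map $\gamma$ from the $\rho$-ball of $T_k$ to $N_k$, with $\gamma(0)=0$ and $D\gamma(0)=0$, such that for $\tau\in T_k$ and $n\in N_k$ of norm less than $\rho$,
$$k+\tau+n\in K\iff n=\gamma(\tau).$$
If $f\in\Bi$ and $K$ is bounded, then $\gamma$ is $C^\infty$, and $\rho$ and the bounds on each derivative of $\gamma$ can be chosen independently of $k$.
\end{prop}

\begin{proof}
Let $A=\nabla^2f(k)\geq0$. Expanding the P\L{} inequality to second order at $k$ gives $A^2\geq A/2$, so the spectrum of $A$ lies in $\{0\}\cup[\frac12,\infty)$. This gap gives the continuity of $\Pi_k$, and shows that $A$ has an inverse of norm at most $2$ on $N_k$. By the implicit function theorem, the equation $\Pi_k\nabla f=0$ defines near $k$ a graph as in the statement.

Suppose that $\|\nabla^2f-A\|\leq\frac14$ on the segment $[y,\varphi_\infty(y)]$. Since $(I-\Pi_k)A=0$, integrating along this segment and using \eqref{flow} gives
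\begin{equation}\label{normal}
\|(I-\Pi_k)\nabla f(y)\|\leq\tfrac14\|y-\varphi_\infty(y)\|\leq\tfrac12\|\nabla f(y)\|.
\end{equation}
For such a point, $\Pi_k\nabla f(y)=0$ if and only if $y\in K$. The segment lies within $O(\|y-k\|)$ of $k$, so this applies to all $y$ near $k$. All these estimates are uniform in $k$ when $f\in\Bi$ and $K$ is bounded.
\end{proof}

As $K$ is connected, $\dim T_k$ and $\dim N_k$ do not depend on $k$.

\begin{prop}\label{codim}
If $K$ is bounded, then $\dim N_k=\infty$.
\end{prop}

\begin{proof}
Suppose that $\dim N_k=m<\infty$. If $m=0$, then $K$ is open and closed in $H$, which is absurd. So $m\geq1$. The vector bundle with fibers $N_{\varphi_\infty(y)}$ over the contractible space $H$ is trivial. Fix a trivialization, and let $\Phi(y)\in\R^m$ be the coordinates of $\Pi_{\varphi_\infty(y)}\nabla f(y)$. By \eqref{normal} with $k=\varphi_\infty(y)$, there is an open set $O\supseteq K$ such that the continuous map $\Phi$ does not vanish on $O\setminus K$.

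Fix $k\in K$, and let $\sigma(n)=k+\eps n$ for $n$ in the unit sphere of $N_k$. As $\eps\to0$, the map $\eps^{-1}\Phi\circ\sigma$ converges uniformly to the restriction of a linear isomorphism. So, for small $\eps$, the map $\Phi\circ\sigma$ takes its values in $\R^m\setminus\{0\}$ and is not null-homotopic there. By \eqref{flow} we may also assume that $\varphi_t\circ\sigma$ stays in $O\setminus K$ for all $t\geq0$. Then no $\Phi\circ\varphi_t\circ\sigma$ is null-homotopic.

The flow of $\nabla f/\|\nabla f\|^2$ on $H\setminus K$ raises $f$ at unit rate and has speed at most $f^{-1/2}$, so it exists for all positive times. Since $f$ is bounded on bounded sets, this flow pushes $\sigma$ out of a closed ball containing $K$. The complement of a ball in $H$ is contractible. Hence $\sigma$ extends to a continuous map $\bar\sigma$ from the closed unit ball of $N_k$ to $H\setminus K$. The maps $\varphi_t\circ\bar\sigma$ avoid $K$ and converge uniformly to a map with compact image in $K$. For large $t$ they take their values in $O\setminus K$, so $\Phi\circ\varphi_t\circ\sigma$ is null-homotopic. This is a contradiction.
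\end{proof}

\subsection{Proof of Lemma \ref{Lnec}}

Let $\delta>0$ be small, $k\in K$ and $\|y-k\|<\delta$. With $\gamma$ as in Proposition \ref{chart}, the function $\tau\mapsto\|y-k-\tau-\gamma(\tau)\|^2$ has Hessian at least $I$ on $\{\|\tau\|\leq3\delta\}$, and its minimum on this ball is attained in the interior. The points of $K$ outside this piece of graph are at distance at least $2\delta$ from $y$. So $y$ has a unique nearest point $p(y)$ in $K$. By the implicit function theorem and the uniformity in Proposition \ref{chart}, the map $p$ is smooth on $\{\dist(\cdot,K)<\delta\}$, with bounded derivatives of all orders.

Let $K$ be contained in the ball of radius $R$. By \eqref{flow}, for $t$ large enough the formula
$$r(x)=p\big(\varphi_t(\theta_{R,2R}(x)\,x)\big)$$
defines a $\Bi$ retraction of $H$ onto $K$. The codimension is infinite by Proposition \ref{codim}. \qed

\subsection{Proof of Lemma \ref{Lu}}

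Let $r$ be a $\Bi$ retraction onto $K$. Replacing $r(x)$ by $r(\theta_{R,2R}(x)x)$ with $R$ large, we may assume that $r$ is $L$-Lipschitz on $H$. Write $K_0=K\times\{0\}$ and, for $w=(x,y)\in H\oplus H$,
$$\nu(w)=(x-r(x),y),\qquad V(w)=\|\nu(w)\|^2.$$
Then $w-\nu(w)\in K_0$ and $\dist(w,K_0)\leq\|\nu(w)\|\leq(1+L)\dist(w,K_0)$. The function $V$ behaves well near $K_0$ but may have critical points elsewhere. We spread its local behavior to the whole space with a diffeomorphism for which $K_0$ is a global attractor.

For $0<\eps<1$, define $S(x,y)=(x',y')$ by
$$x'=r(x)+\eps y,\qquad y'=\eps\,(x-r(x')).$$
This map is invertible, since $x=r(x')+y'/\eps$ and $y=(x'-r(x))/\eps$. It is a bi-Lipschitz $\Bi$ diffeomorphism which fixes $K_0$ pointwise. Moreover,
$$\|x'-r(x')\|\leq(1+L)\eps\|y\|,\qquad\|y'\|\leq\eps\|x-r(x)\|+L\eps^2\|y\|.$$
Fixing $\eps$ small and then $c>0$ large, we therefore have
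\begin{equation}\label{contract}
e^{-c}\,V\leq V\circ S\leq\tfrac14V.
\end{equation}

By \eqref{euler}, there is $\delta>0$ such that the derivatives of $\log V$ and $\log(V\circ S)$ in the direction $\nu$ are at least $1$ on $\{0<V<3\delta\}$. Let $\beta$ be a smooth nondecreasing function of $V$, equal to $0$ for $V\leq\delta$ and to $1$ for $V\geq2\delta$. Set
$$\Delta=\beta\,\big(\log(V\circ S)+c-\log V\big),\qquad U=V\exp\Big(\sum_{i\geq0}\Delta\circ S^i\Big),\qquad u=\log(1+U),$$
where $\Delta=0$ on $K_0$. By \eqref{contract}, $0\leq\Delta\leq c$, and on each bounded set all but finitely many terms of the sum vanish identically. So $u\in\Bi$. Also $U\geq V$, with equality on $\{V\leq\delta\}$, so $u$ is quadratic along $K_0$.

Let $w\notin K_0$, and let $j$ be the least integer $j\geq0$ with $V(S^jw)<3\delta$. Near $w$ we have $\beta\circ S^i=1$ for $i<j$ and $\beta\circ S^i=0$ for $i>j$. The sum telescopes, and near $w$,
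\begin{equation}\label{telescope}
\log U=jc+g\circ S^j,\qquad\text{where }g=(1-\beta)\log V+\beta\,(\log(V\circ S)+c).
\end{equation}
On $\{0<V<3\delta\}$, the derivative of $g$ in the direction $\nu$ is at least $1$, because the term containing the derivative of $\beta$ is nonnegative. So $\|\nabla g\|\geq(3\delta)^{-1/2}$ there. Since $j$ is bounded on bounded sets and $S^{-1}$ is Lipschitz, $\log U$ is regular on the complement of $K_0$. As $\nabla u=\frac{U}{1+U}\nabla\log U$, the function $u$ is regular away from $K_0$.

Finally, $S(x,y)-\eps(y,x)$ is bounded, so $\|S^iw\|-\eps^i\|w\|$ is bounded independently of $i$ and $w$. Together with \eqref{contract}, this gives $j=\log\|w\|/\log(1/\eps)+O(1)$ for large $\|w\|$. For such $w$ we have $3\delta e^{-c}\leq V(S^jw)<3\delta$, so $g(S^jw)$ is bounded. By \eqref{telescope}, the lemma holds with $\alpha=c/(2\log(1/\eps))$. \qed

\subsection{Proof of Lemma \ref{Lswitch}}

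Consider a function of the form $\chi(z)u(w)+(1-\chi(z))v(w)+\Lambda b(z)$, with $\Lambda$ large. Mixing $u$ and $v$ does no harm where $\nabla b$ is not small. What matters is that each critical point of $b$ carry a definite label, $\chi=1$ or $\chi=0$. We need to deform $b(z)=\|z\|^2$ back to itself in such a way that the label of its only critical point changes. In finite dimension this is impossible, because the degree of $\nabla b$ on the region labelled $1$ is conserved.

\begin{prop}\label{relay}
There are $c>0$ and functions $b_s(z)$ and $\chi_s(z)\in[0,1]$, of class $\Bi$ in $(s,z)\in\R\times Z$, such that:
\begin{enumerate}
\item $b_s(z)=\|z\|^2$ if $s\notin(0,1)$ or $\|z\|\geq3$;
\item $\chi_s=\theta_{2,3}$ for $s\leq0$, and $\chi_s(z)=0$ if $s\geq1$ or $\|z\|\geq3$;
\item $\|\nabla b_s(z)\|\geq c$ whenever $0<\chi_s(z)<1$.
\end{enumerate}
\end{prop}

\begin{proof}
We dig infinitely many wells next to the one at the origin, carry the labelled bottom of each well to the next well, and fill the new wells in.

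Let $e_*,e_1,e_2,\dots$ be an orthonormal basis of $Z$, with coordinates $z_*,z_1,z_2,\dots$. Put $p_0=0$ and $p_k=e_k$ for $k\geq1$, and
$$B(z)=\|z\|^2-2\sum_{k\geq1}z_k\,\theta_{1/5,1/4}(z-p_k).$$
For every $k\geq0$, the function $B(z)-\|z-p_k\|^2$ is constant on $\{\|z-p_k\|\leq\frac15\}$. Also $z_*\partial_{z_*}B\geq2z_*^2$ everywhere, since $z_k>0$ on the support of the $k$-th term.

Let $\rho=1/200$ and, for $s\in[0,1]$ and $k\geq0$,
$$\gamma_k(s)=(1-s)p_k+sp_{k+1}+s(1-s)e_*.$$
If $j<k$, the coordinates of $\gamma_k(s)-\gamma_j(s)$ along $e_{k+1}$ and $e_k$ are $s$ and either $1-s$ or $1-2s$. These points are therefore at mutual distance at least $\frac13$. Define
\begin{align*}
\tilde b_s(z)&=B(z)-A\sum_{k\geq0}\theta_{\rho/4,\rho}(z-\gamma_k(s)),\\
\zeta(z)&=\theta_{2,3}(z)\,\theta_{\rho/2,\rho}(z_*)\Big(1-\sum_{k\geq0}\theta_{1/10,1/5}(z-p_k)\Big),\\
\tilde\chi_s(z)&=\zeta(z)+\sum_{k\geq0}\theta_{\rho/3,\rho/2}(z-\gamma_k(s)),
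\end{align*}
where $A>0$ is so large that $\|\nabla\tilde b_s\|\geq1$ on all the shells $\{\rho/3\leq\|z-\gamma_k(s)\|\leq\rho/2\}$. In each sum, the terms have uniformly separated supports and uniformly bounded derivatives. So all these functions are $\Bi$.

The function $\zeta$ vanishes on each ball $\{\|z-\gamma_k(s)\|\leq\rho\}$. Indeed, if a point $z$ of this ball satisfies $|z_*|<\rho$, then $s(1-s)<2\rho$, so $\min(s,1-s)<4\rho$, and $z$ is within $11\rho<\frac1{10}$ of $p_k$ or $p_{k+1}$. Hence $0\leq\tilde\chi_s\leq1$. If $0<\tilde\chi_s(z)<1$, then either $z$ lies in one of the shells, or $0<\zeta(z)<1$. In the second case $\nabla\tilde b_s(z)=\nabla B(z)$, and we have $\|z\|>2$, or $|z_*|>\rho/2$, or $\frac1{10}<\|z-p_k\|<\frac15$ for some $k$. Each alternative gives $\|\nabla B(z)\|\geq\rho$. So the family $(\tilde b_s,\tilde\chi_s)$ has property 3.

Now let $s\in\{0,1\}$. The moving balls are then centered at points $p_k$. Thus $z_*\partial_{z_*}\tilde b_s\geq2z_*^2$ everywhere, and $\|\nabla\tilde b_s(z)\|\geq2\|z-p_k\|$ when $\|z-p_k\|\leq\frac15$. A point with $\|\nabla\tilde b_s(z)\|<2\rho/3$ therefore satisfies $\|z\|\leq2$ and $|z_*|\leq\rho/3$, and it is either within $\rho/3$ of some $p_k$ or at distance at least $\frac15$ from all of them. Writing $\chi'=\theta_{2,3}-\theta_{1/10,1/5}$, we deduce that
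\begin{equation}\label{labels}
\begin{aligned}
\tilde\chi_0&=\theta_{2,3}=1&&\text{on }\{\|\nabla\tilde b_0\|<2\rho/3\},\\
\tilde\chi_1&=\chi'\in\{0,1\}&&\text{on }\{\|\nabla\tilde b_1\|<2\rho/3\}.
\end{aligned}
\end{equation}
The second line holds because the points $\gamma_k(1)$ are all the $p_k$ except $p_0$.

We follow the chain
\begin{multline*}
(\|z\|^2,\theta_{2,3})\to(\tilde b_0,\theta_{2,3})\to(\tilde b_0,\tilde\chi_0)\to(\tilde b_1,\tilde\chi_1)\\
\to(\tilde b_1,\chi')\to(\|z\|^2,\chi')\to(\|z\|^2,0),
\end{multline*}
in which the third arrow is the family above and the others are linear interpolations. Property 3 holds along the first and fifth arrows, because the function changes only where the label is $1$, and $\|z\|\geq\frac1{10}$ wherever the label lies in $(0,1)$. It holds along the second and fourth by \eqref{labels}, and along the last because $\chi'$ vanishes near $0$. It remains to concatenate the six paths on $[0,1]$, making each one stationary near its endpoints, and to extend the result by constants to $s\in\R$.
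\end{proof}

We can now prove Lemma \ref{Lswitch}. Let $M=\sup|u-v|$ and $d(s,z)=b_s(z)-\|z\|^2$. Let $C_0$ bound $d$, $\chi$ and their derivatives up to order two on $\R\times Z$. Choose $\Lambda$, and then $\ell>0$, such that
$$\Lambda c/2\geq2C_0M+1,\qquad\ell\geq2\Lambda C_0,\qquad C_0M/\ell\leq c/2.$$
Put $\sigma(t)=(t-a-M-1)/\ell$ and $a'=a+2M+\ell+2$. Let $m>0$ be a lower bound for $\|\nabla u\|$ and $\|\nabla v\|$ on $\{a\leq v\leq a'\}$, and let $\Sigma$ be the closure of the bounded set $\{u\neq v,\ v\leq a'\}$. Take $\eta(w)=\theta_{1,2}(w/R)$ with $R$ so large that $\eta=1$ on $\Sigma$ and $\Lambda C_0\|\nabla\eta\|\leq m/4$. Define
\begin{align*}
h(w,z)&=v(w)+\chi_{\sigma(v(w))}(z)\,\big(u(w)-v(w)\big),\\
G(w,z)&=h(w,z)+\Lambda\|z\|^2+\Lambda\,\eta(w)\,d\big(\sigma(h(w,z)),z\big).
\end{align*}
These functions are $\Bi$. We abbreviate $s=\sigma(v)$ and $s'=\sigma(h)$, so that $|s-s'|\leq M/\ell$.

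If $v<a+1$, then $s,s'<0$ and $G=v+\theta_{2,3}(z)(u-v)+\Lambda\|z\|^2$. This gives assertion 1. The function $h-v$ vanishes unless $w\in\Sigma$ and $\|z\|\leq3$, and the last term of $G$ has bounded support. This gives assertion 2. If $v>a'-1$, then $s,s'>1$ and $G=v+\Lambda\|z\|^2$, which is regular there. For assertion 3 it remains to consider a point $(w,z)\notin\Omega$ with $v(w)\leq a'$. Note that the number
$$\lambda=1+\Lambda\,\eta(w)\,\partial_sd(s',z)/\ell$$
lies in $[\frac12,\frac32]$.

\emph{First case: $0<\chi_s(z)<1$ and $w\in\Sigma$.} Here $\eta(w)=1$, so
$$\nabla_zG=\lambda\nabla_zh+\Lambda\nabla b_{s'}(z).$$
We have $\|\nabla_zh\|\leq C_0M$ and $\|\nabla b_{s'}(z)\|\geq c-C_0M/\ell\geq c/2$. Hence $\|\nabla_zG\|\geq1$.

\emph{Second case: all other points.} If $\chi_s(z)\in\{0,1\}$, then $(s,z)$ is an extremum of $\chi$, so the differential of $\chi$ vanishes there. If not, then $s<1$ and $w\notin\Sigma$, so $u=v$ near $w$. In both situations $\nabla_zh=0$, and $\nabla_wh$ is either $\nabla u(w)$ or $\nabla v(w)$. When $v(w)\geq a$, the identity
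$$\nabla_wG=\lambda\nabla_wh+\Lambda\,d(s',z)\nabla\eta$$
gives $\|\nabla_wG\|\geq m/2-m/4$. When $v(w)<a$, we have $\|z\|>1$ and $\nabla_zG=2\Lambda z$. \qed

\subsection{Proof of Lemma \ref{Labs}}

Let $r$ be a $\Bi$ retraction onto $K$. The operators $P(x)=Dr(r(x))$ are projections. Write
$$T_k=\Ran P(k)\quad(k\in K),\qquad T=\Ran P(0),\qquad N=\Ker P(0).$$
Differentiating $r\circ r=r$ shows that $Dr(x)$ takes its values in $T_{r(x)}$. Let $U(x)$ be the value at time $1$ of the solution of $\dot U_t=(\dot P_tP_t-P_t\dot P_t)U_t$ with $U_0=I$, where $P_t=P(tx)$. This is Kato's transport \cite[II.4.2]{Kat}. It is invertible and satisfies $P(x)U(x)=U(x)P(0)$, and $U$ and $U^{-1}$ have all their derivatives bounded on bounded sets. Thus $U(x)T=T_{r(x)}$ and $U(k)N=\Ker P(k)$. By assumption $N$ is infinite-dimensional, so there is a linear isomorphism $\iota:H\oplus Z\to N$.

The following two statements hold for small $\delta>0$, uniformly in the points of $K$.

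\emph{The map $(k,n)\mapsto k+U(k)n$ is injective on $K\times\{n\in N:\|n\|<\delta\}$, and its differential $T_k\oplus N\to H$ has a bounded inverse.} The differential is within $O(\delta)$ of the isomorphism $(\dot k,\dot n)\mapsto\dot k+U(k)\dot n$. Suppose that $k+U(k)n=k'+U(k')n'$. Then $\|k-k'\|=O(\delta)$ and
$$P(k)(k-k')=P(k)\big(U(k')-U(k)\big)n'=O(\delta\|k-k'\|).$$
On the other hand, $k-k'=r(k)-r(k')=P(k)(k-k')+O(\|k-k'\|^2)$. So $k=k'$, and then $n=n'$.

\emph{For $k_0\in K$, the map $\tau\mapsto k=r(k_0+\tau)$ is injective on the $\delta$-ball of $T_{k_0}$, and its differential $T_{k_0}\to T_k$ has a bounded inverse.} The differential is within $O(\delta)$ of the inclusion $T_{k_0}\subseteq H$, which gives injectivity and a lower bound. It is onto because $Dr(k_0+\tau)P(k_0)$ maps $T_k$ into itself and is within $O(\delta)$ of the identity there.

Let $E=H\oplus T\oplus Z$, and let $K$ be contained in the open ball of radius $R$. For $(x,\tau,z)\in E$, put
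$$k=r\big(r(x)+\eps U(x)\tau\big),\qquad n=\eps\,\iota(x-k,z),\qquad e(x,\tau,z)=k+U(k)n.$$
The map $e:E\to H$ is $\Bi$, and $e(x,0,0)=x$ for $x\in K$. Fix $\eps>0$ so small that both statements apply on the open ball $D\subseteq E$ of radius $R+2$. On $D$, the value of $e$ determines $(k,n)$, then $x$ and $z$, and then $\tau$. The same three steps invert the differential. So $e$ is injective on $D$, and $(De)^{-1}$ exists and is bounded there.

We extend $e$ by the argument of Palais \cite{Pal}. For $t\in[0,1]$ and $p\in D$, let
$$e_t(p)=De(0)^{-1}\int_0^1De(stp)\,p\,ds.$$
Then $e_0=\mathrm{id}$, and $e_t(p)=De(0)^{-1}(e(tp)-e(0))/t$ for $t>0$. These maps are injective, and their differentials have uniformly bounded inverses. Define a vector field on $E$ by
$$X_t(e_t(p))=\theta_{R,R+1}(p)\,\partial_te_t(p)\quad(p\in D),\qquad X_t=0\text{ outside }e_t(D).$$
By the inverse function theorem, $X$ has bounded derivatives of all orders on $\{(t,e_t(p)):p\in D\}$, and the set where $X_t\neq0$ stays at a fixed positive distance from the complement of $e_t(D)$. So $X$ is $\Bi$ and has bounded support. Its flow $\psi_t$ agrees with $e_t$ on the ball of radius $R$. Therefore $\Psi=e(0)+De(0)\psi_1$ is a $\Bi$ diffeomorphism which agrees with $e$ on that ball and with an affine isomorphism outside a bounded set. Since $T\oplus Z$ is isometric to $Z$, the lemma follows. \qed

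\subsection{Proof of Lemma \ref{Lsphere}}

Identify $H$ with $Z\oplus\R$, write $\theta=\theta_{4,5}(z,s)$, and use Proposition \ref{relay} to define
$$F_0(z,s)=\Big(\tfrac12\nabla b_s(z),\ \theta\,(1-2\chi_s(z))+(1-\theta)\,s\Big).$$
This $\Bi$ map is the identity outside the ball of radius $5$. Suppose that $\|\nabla b_s(z)\|<\min(c,1)$. Then $\|z\|\leq3$ and $\chi_s(z)\in\{0,1\}$. If $|s|\leq1$, then $\theta=1$ and the last component of $F_0$ is $\pm1$. If $s>1$, then $\chi_s(z)=0$ and this component is at least $1$. If $s<-1$, then $\|z\|<1$, so $\chi_s(z)=1$ and this component is at most $-1$. Hence $\inf\|F_0\|>0$, and $F(x)=F_0(Rx)/R$ has the required properties for large $R$. \qed

\section{Uniqueness for weakly lower semicontinuous P\L{} functions}

We return to the notation of Section \ref{sec:basic} and assume that $K$ is bounded.

\begin{proof}[Proof of Theorem \ref{rigid}]
It is clear that (a) implies (b).

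Assume (b). Then $K$ is compact and metrizable in the weak topology. The norm is weakly lower semicontinuous, so by Baire's theorem its restriction to $K$ is weakly continuous at some point $k$. Every sequence of $K$ converging weakly to $k$ then converges in norm.

Suppose that $T_k$ contains an infinite orthonormal sequence $(e_j)$. Take $\rho$ and $\gamma$ from Proposition \ref{chart}, and $0<\eps<\rho$ such that $\|\gamma(\tau)\|\leq\rho/2$ for $\|\tau\|\leq\eps$. Along a subsequence, $\gamma(\eps e_j)$ converges weakly to some $n\in N_k$ with $\|n\|\leq\rho/2$. The points $k_j=k+\eps e_j+\gamma(\eps e_j)$ of $K$ converge weakly to $k+n$. Hence $k+n\in K$, which forces $n=\gamma(0)=0$. So $k_j$ converges weakly to $k$, although $\|k_j-k\|\geq\eps$. This contradiction proves (c).

Assume (c). Then $K$ is a finite-dimensional manifold without boundary, and in particular it is locally compact. We show that it is compact. Fix $k_0\in K$ and set
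$$h_t(k)=\varphi_\infty\big(k_0+t(k-k_0)\big),\qquad k\in K,\ t\in[0,1].$$
Since $\varphi_\infty$ is uniformly continuous on bounded sets, $t\mapsto h_t$ is continuous for the uniform distance on $K$. The set of $t$ for which $h_t(K)$ is totally bounded is therefore closed, and it contains $0$. It is also open: for such a $t$, the closure of $h_t(K)$ is a compact subset of $K$, and by local compactness its $\eta$-neighborhood in $K$ is totally bounded for some $\eta>0$. Hence $K=h_1(K)$ is totally bounded, and so compact.

We conclude as in \cite{BN}. A compact connected $d$-manifold without boundary has $H_d(K;\mathbb Z/2)\neq0$ \cite[Theorem 3.26]{Hat}, and $K$ is contractible, so $d=0$. Thus $K=\{k\}$ and $T_k=\{0\}$. Then $\nabla^2f(k)\geq\frac12I$, and $f$ is strongly convex near $k$.
\end{proof}

\section{Erasing saddle points}\label{sec:saddle}

Let $Q(x,y)=\|y\|^2-\|x\|^2$ on $W=H\oplus H$. The proof of Theorem \ref{saddle} uses the following counterpart of Lemma \ref{Lu}.

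\begin{lemma}\label{Lsaddle}
There is a function $u$ of class $\Bi$ on $W$ such that $u-Q$ is bounded and, for every $t>0$, the set $\{u\neq Q,\ Q\leq t\}$ is bounded and $\|\nabla u\|$ has a positive lower bound on $\{Q\leq t\}$.
\end{lemma}

\begin{proof}
We first move the subspace $\{y=0\}$ off the subspace $\{x=0\}$. With $F$ as in Lemma \ref{Lsphere}, let $\psi_1$ and $\psi_2$ be the time-one maps of the boundedly supported vector fields
$$\big(0,\ \theta_{3,4}(x,y)\,x\big)\qquad\text{and}\qquad\big(\theta_{1,2}(x)\,(F(y)-y),\ 0\big),$$
and let $\psi=\psi_2\circ\psi_1$. The map $\psi_1$ preserves $x$, and sends $(x,0)$ to $(x,x)$ when $\|x\|\leq2$. The map $\psi_2$ sends $(x,x)$ to $(F(x),x)$, and fixes all points with $\|x\|\geq2$. So the first component of $\psi(x,0)$ is $F(x)$ for every $x$. As $\psi$ is Lipschitz, there is $\delta>0$ such that
\begin{equation}\label{off}
\|y\|\leq\delta\ \Longrightarrow\ \text{the first component of $\psi(x,y)$ has norm at least }\delta.
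\end{equation}
Let $D$ be a closed ball centered at $0$, of radius $R\geq1$, outside which $\psi$ is the identity. Then $\psi(D)=D$.

Let $m$ be a smooth positive function on $[0,\infty)$ with $m(s)=1/(2s)$ for $s\geq1$. Let $\phi_\tau$ be the flow of the bounded Lipschitz vector field $m(\|w\|^2)(x,-y)$. It moves $(x,y)$ to $(\lambda x,y/\lambda)$, with $\lambda$ increasing in time, and it lowers $Q$ at unit rate outside $D$. Since $\|w\|^2$ is a convex function of $\log\lambda$, an orbit that leaves $D$ never returns. Put $m_0=\min_{[0,R^2]}m$, choose $N>0$ with $\delta e^{m_0N}>R$, and set $S=\phi_N\circ\psi$. This is a bi-Lipschitz $\Bi$ diffeomorphism.

To $w\in W$ we associate the path which follows the flow and undergoes $\psi$ at the times $0,N,2N,\dots$, so that it arrives at $S^jw$ at time $jN$. The times it spends in $D$ form an interval $I(w)$, possibly empty. This interval cannot contain three multiples of $N$. Indeed, after one full period in $D$ we would have $\|y\|\leq Re^{-m_0N}<\delta$. Applying $\psi$ would give $\|x\|\geq\delta$ by \eqref{off}, and a second full period in $D$ would give $\|x\|>R$.

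Now let
$$\Delta=Q\circ S+N-Q,\qquad u=Q+\sum_{j\geq0}\Delta\circ S^j.$$
We have $\Delta(S^jw)=0$ unless $I(w)$ meets $[jN,(j+1)N]$. So $\Delta$ has bounded support, and at each point at most three terms of the sum are nonzero. Hence $|u-Q|\leq M$ for some constant $M$.

Suppose that $Q(w)<t+1$. If $I(w)$ is nonempty, it begins before time $t+1+R^2$, because $Q\geq-R^2$ on $D$. The speed of the flow is bounded, so the set of such points $w$ is bounded. It contains $\{u\neq Q,\ Q\leq t\}$. Moreover, $I(w)$ ends before time $t+1+R^2+3N$. For every sufficiently large integer $J$, the sum therefore telescopes to
$$u=Q\circ S^J+JN\qquad\text{on }\{Q<t+1\}.$$
This shows that $u\in\Bi$. If in addition $JN\geq t+M+2$, then $Q\circ S^J\leq-1$ on this set, so $\|(\nabla Q)\circ S^J\|\geq2$ there. Since $S^{-J}$ is Lipschitz, $\|\nabla u\|$ is bounded from below on it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{saddle}]
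Apply Lemma \ref{Lswitch} to the function $u$ of Lemma \ref{Lsaddle}, with $v=Q$ and $a=1$. The resulting function $G$ is regular on the complement of $\Omega$, and it is also regular on $\Omega$ because $u$ is. It equals $Q(w)+\Lambda\|z\|^2$ outside a bounded set, so $\inf\|\nabla G\|>0$. If both spectral subspaces of $A$ are infinite-dimensional, a linear isomorphism takes this quadratic form to $q$, and we obtain $\beta$.

For the converse we may assume, after a change of sign, that the negative subspace $H_-$ is finite-dimensional. Let $H_+$ be the positive one. For any $\beta\in\Bi$ with bounded support, $g=q+\beta$ is bounded from below on $H_+$ and tends to $-\infty$ at infinity in $H_-$. The saddle point theorem, in its form without the Palais--Smale condition \cite[Theorems 2.9 and 2.11]{Wil}, states that a $C^1$ function with these properties admits a sequence along which $\nabla g\to0$. When $H_-=\{0\}$, this is Ekeland's principle.
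\end{proof}

The result localizes by scaling. Let $f$ be a $C^2$ function with a critical point at $0$, whose Hessian $A$ there is invertible and has two infinite-dimensional spectral subspaces. Take $\beta$ as in Theorem \ref{saddle}, supported in the ball of radius $R$, and set $f_\eps(x)=f(x)+\eps^2\beta(x/\eps)$. Then $f_\eps=f$ outside the ball of radius $R\eps$, and uniformly on that ball
$$\nabla f_\eps(x)=\eps\,\nabla(q+\beta)(x/\eps)+o(\eps).$$
For small $\eps$, the gradient of $f_\eps$ is therefore bounded away from zero on that ball.

We finally verify Remark \ref{network}. Put $x=(a+b)/\sqrt2$, $y=(a-b)/\sqrt2$ and $\tau=(\|x\|^2-\|y\|^2-1)/2$. Then
$$\mathcal L-\tfrac34=\tau^2+\|y\|^2,\qquad\tfrac14\|\nabla\mathcal L\|^2=\tau^2\|x\|^2+(1-\tau)^2\|y\|^2,$$
and the minimizers form the sphere $\{\|x\|=1,\ y=0\}$. If $\tau\geq-\frac14$, then $\|x\|^2\geq\|y\|^2+\frac12$, so $\frac14\|\nabla\mathcal L\|^2\geq\frac12(\tau^2+\|y\|^2)$. If $\tau<-\frac14$, then $\frac14\|\nabla\mathcal L\|^2$ is at least $\|y\|^2$ and at least $\tau^2(\|x\|^2+\|y\|^2)$. So $\mathcal L$ satisfies a P\L{} inequality outside every ball centered at the origin. At the origin, $\mathcal L=1>\frac34$, and the Hessian is $-I$ in $x$ and $3I$ in $y$. For small $\eps$, the function $\mathcal L_\eps$ thus has the same minimizers as $\mathcal L$ and is P\L{} on all of $H\oplus H$.

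\end{document}
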